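\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{ex}[prop]{Example}
\newtheorem{rem}[prop]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\acc}{\operatorname{acc}}

\title{Class sizes and label complexity in Stiefel manifold classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-supervised partitioning of a graph into $k$ classes of known sizes can be relaxed to a quadratic minimization on a Stiefel manifold. We ask how many labels the global minimizer needs in order to classify correctly. For $k\ge3$, the class sizes compete with the labels for the orientation of the embedding, and the sampling noise in the sizes is enough to win.

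In a generic, well separated stochastic block model with $N$ vertices and equally likely classes, recovery holds with high probability exactly when the number of labels grows faster than $\sqrt N$. For three classes of equal expected degree we find the limiting failure probability in closed form. With one label per class, the global minimizer misclassifies \emph{every} unlabeled vertex with probability tending to $1/3$, although the initial point of the sequential subspace method classifies every vertex correctly. For general graph sequences with convergent eigenvectors and few labels, the probability of recovery is asymptotically at most $2^{k-1}/k!$. For every nonuniform class distribution, there are block models in which no sublinear number of labels suffices. Dividing each cut by the size of its class restores exact recovery in block models from one label per class.
\end{abstract}

\section{Introduction}

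Quadratic problems with orthogonality constraints are the usual continuous substitutes for graph partitioning. Write $St(n,r)=\{U\in\R^{n\times r}:U^\top U=I_r\}$. Chen, Cheng and Holtz \cite{CCH} developed a sequential subspace method (SSM) for
\begin{equation}\label{stiefel}
\min_{U\in St(n,r)}\{f(U)=\langle U,AUC\rangle-2\langle U,B\rangle\},\qquad A=A^\top,\quad C\succ0,
\end{equation}
and applied it to the following model. A graph has $N$ vertices, symmetric weights $W_{ij}\ge0$ and Laplacian $L=\diag(W1_N)-W$. Vertex $i$ belongs to class $z_i\in\{1,\dots,k\}$. Let $Y\in\{0,1\}^{N\times k}$ be the class indicator matrix and $c=Y^\top1_N$ the vector of class sizes. Given $c$ and the rows $Y_l$ of $m$ labeled vertices, one solves
\begin{equation}\label{model}
\min\{\cE(X)=\langle X,LX\rangle: X\in\cX,\ X_l=Y_l\},\qquad
\cX=\{X: X^\top1_N=c,\ X^\top X=\diag(c)\}.
\end{equation}
Each unlabeled vertex is then assigned to the largest entry of its row.

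Eliminating the labeled rows turns (\ref{model}) into (\ref{stiefel}) with $r=k-1$. The graph enters through $A$, the labels through $B$, and the class sizes through $C$. SSM is designed to approach the global minimum, and in the experiments of \cite{CCH} smaller objective values go with higher accuracy. This suggests a question about the target of the algorithm: \emph{how many labels does the global minimizer of (\ref{model}) need in order to classify correctly?}

The answer depends on $C$. If $C$ is a multiple of the identity, the quadratic term is invariant under $U\mapsto UQ$ for orthogonal $Q$, and the labels choose the rotation. Otherwise the quadratic term prefers a rotation of its own. In a block model, the labels act on the rotation with relative strength $m/N$. The class sizes act with strength $N^{-1/2}$ even when all classes are equally likely.

The closest earlier work concerns the problem without labels. Its solution is classical \cite{RW,RN}. Riolo and Newman \cite[Section III.C]{RN} pointed out that for unequal sizes it is determined up to $2^{k-1}$ sign choices. They also observed in practice that nearly equal sizes can give a poor orientation, and they recommended an extra Procrustes rotation. We prove that this misalignment survives the addition of labels, and we determine how many labels remove it.

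For harmonic extension of labels, the degeneracy at low label rates is well understood \cite{NSZ,CST}: a constant function can be corrected at a few vertices at small cost. We borrow this comparison idea. Orthogonality constraints were introduced in \cite{HCC} to prevent that degeneracy. The model of \cite{HCC} imposes $X^\top X=(N/k)I$, so the class sizes do not enter it. Consistency on clustered graphs is known for the convex probit and one-hot methods \cite{HHRS}. We know of no published recovery guarantee or lower bound for (\ref{model}). Our contributions are as follows.

\begin{itemize}
\item On an arbitrary graph, we bound the distance from a global minimizer to one of $2^{k-1}$ matrices that do not depend on the labels (Theorem~\ref{signs}). For equally likely classes and few labels, this caps the probability of recovery at $2^{k-1}/k!$ (Theorem~\ref{cap}). The cap applies to random geometric graphs and is attained for $k=3$.

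\item For block models with equally likely classes, we show that the label threshold is $\sqrt N$ (Theorem~\ref{threshold}), and we compute the limit law at and below the threshold for three classes (Theorem~\ref{three}). With probability tending to $1/3$, any descent from the initial point of SSM to a qualified critical point turns a perfect classifier into one that is no better than chance (Corollary~\ref{descent}). For nonuniform classes, failure can persist for all $m=o(N)$ (Theorem~\ref{unequal}).

\item The objective in (\ref{model}) was obtained in \cite{CCH} by dropping the denominator of the conductance. We show that with the class size as denominator, one label per class gives exact recovery in every separated block model (Theorem~\ref{ratio}). The new problem is again of the form (\ref{stiefel}).
\end{itemize}

Section~\ref{sec2} treats general graphs, section~\ref{sec3} block models, and section~\ref{sec4} the reweighted objective. Two auxiliary propositions are proved in the appendix.

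We fix $k\ge3$ and put $r=k-1$ and $n=N-m$. Subscripts $l$ and $u$ select labeled and unlabeled vertices. The norms $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the Frobenius, spectral, nuclear and largest-entry norms. Let $\cP(M)$ be the polar factor of $M$, and let $J_p=I_p-p^{-1}1_p1_p^\top$. Put $H=1_k^\perp$, with orthogonal group $\cO(H)$. A linear map defined on $H$ is identified with the matrix that extends it by zero on $1_k$. We write $\acc(X)$ for the fraction of unlabeled vertices that $X$ classifies correctly, with ties broken arbitrarily. We say that $X$ \emph{loses} a class if it misclassifies every unlabeled vertex of that class.

In asymptotic statements, $N\to\infty$ and $m=k\ell=o(N)$ with $\ell\ge1$. Given the graph and the classes, $\ell$ vertices of each class are labeled uniformly at random. The symbols $o(\cdot)$ and $O(\cdot)$ are understood in probability, uniformly over the minimizers or critical points under discussion.

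\section{Global minimizers on general graphs}\label{sec2}

\subsection{Preliminaries: the Stiefel form and the problem without labels}

Assume that $m\le N/2$ and that each class has both labeled and unlabeled vertices. Every $X\in\cX$ satisfies $X1_k=1_N$, because $1_N^\top X1_k=\|X1_k\|^2=N$. Put $c_u=Y_u^\top1_n$ and $C_u=Y_u^\top J_nY_u$, which is positive definite on $H$. As in \cite[Section 4.1]{CCH}, the feasible points of (\ref{model}) are given by
\begin{equation}\label{coords}
X_l=Y_l,\qquad X_u=n^{-1}1_nc_u^\top+UC_u^{1/2},
\end{equation}
where $U$ ranges over the isometries from $H$ into $1_n^\perp$. Since $L_{uu}1_n=W_{ul}1_m$ and $Y_l1_k=1_m$,
\begin{equation}\label{expand}
\cE(X)=\langle U,J_nL_{uu}J_nUC_u\rangle-2\langle U,B_0C_u^{1/2}\rangle+\text{const},\qquad
B_0=J_nW_{ul}Y_l(I_k-n^{-1}1_kc_u^\top).
\end{equation}
This has the form (\ref{stiefel}), with $A$ acting on $1_n^\perp$. Let $d_1\le d_2\le\cdots$ be the eigenvalues of $A$ there. The \emph{ground space} is spanned by the first $r$ eigenvectors, which form the columns of $V_g$.

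\begin{definition}[\cite{CCH}]
An isometry $U$ is a qualified critical point if $AUC-B=U\Lambda$ for a symmetric $\Lambda\preceq d_rC$.
\end{definition}

Every global minimizer is qualified (Prop.~\ref{qualified}). The initial point of SSM is $U_1=\cP(V_gV_g^\top B)$.

Next, drop the labels. For $X\in\cX$ put $\bar X=X-N^{-1}1_Nc^\top$. The constraints defining $\cX$ become
\[
\bar X^\top1_N=0,\qquad \bar X^\top\bar X=C_0:=\diag(c)-N^{-1}cc^\top .
\]
Let $\mu_1\ge\dots\ge\mu_r>0$ be the eigenvalues of $C_0$ on $H$, with orthonormal eigenvectors $w_j$, and put $\mu_{r+1}=0$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$ on $1_N^\perp$, with orthonormal eigenvectors $\phi_j$. The minimum of $\cE$ on $\cX$ is $\sum_j\mu_j\lambda_j$ \cite{RW,RN}. It is attained at
\begin{equation}\label{free}
X^s=N^{-1}1_Nc^\top+\sum_{j=1}^rs_j\sqrt{\mu_j}\,\phi_jw_j^\top,\qquad s\in\{\pm1\}^r .
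\end{equation}

We use two elementary facts. First, suppose that $LZ=Z\Gamma$ with $\Gamma\succeq0$, and that $Z+\Delta$ has the same Gram matrix as $Z$. Then
\begin{equation}\label{upper}
\langle Z+\Delta,L(Z+\Delta)\rangle-\langle Z,LZ\rangle=\langle\Delta,L\Delta-\Delta\Gamma\rangle\le\|L\|_2\|\Delta\|^2 .
\end{equation}
Second, let $M$ be symmetric with eigenvalues $a_1\le a_2\le\cdots$, and let $E^0$ be the projector on its first $j$ eigenvectors. Expanding the trace in the eigenbasis shows that each orthogonal projector $E$ of rank $j$ satisfies
\begin{equation}\label{lower}
\tr(EM)-\sum_{i\le j}a_i\ge(a_{j+1}-a_j)(j-\tr EE^0)=\tfrac12(a_{j+1}-a_j)\|E-E^0\|^2 .
\end{equation}

\subsection{The effect of the labels}

The label constraints can be imposed by a small correction inside $\cX$.

\begin{prop}\label{pin}
For each $X\in\cX$ there is a feasible point $X'$ of (\ref{model}) with
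\[
\|X'-X\|^2\le4\|X_l-Y_l\|\,(\|\bar X_l\|+\|\bar Y_l\|).
\]
\end{prop}
\begin{proof}
Put $e=\|X_l-Y_l\|$ and $b=\|\bar X_l\|+\|\bar Y_l\|\ge e$. Let $M=I_m+n^{-1}1_m1_m^\top$, so that $\|M\|_2\le2$. From $\bar X_u^\top1_n=-\bar X_l^\top1_m$ we get
\[
G:=X_u^\top J_nX_u=C_0-\bar X_l^\top M\bar X_l,\qquad C_u=C_0-\bar Y_l^\top M\bar Y_l .
\]
Hence $\|G-C_u\|_*\le2eb$. The Powers--St{\o}rmer inequality \cite{PS} for positive semidefinite matrices gives $\|G^{1/2}-C_u^{1/2}\|^2\le\|G-C_u\|_*$. Write $J_nX_u=UG^{1/2}$ with $U$ an isometry from $H$ into $1_n^\perp$, and define $X'$ from $U$ by (\ref{coords}). Then
\[
\|X'-X\|^2=e^2+n^{-1}\|(X_l-Y_l)^\top1_m\|^2+\|G^{1/2}-C_u^{1/2}\|^2\le2e^2+2eb\le4eb.\qedhere
\]
\end{proof}

\begin{theorem}[Few labels choose only the signs]\label{signs}
Put $\beta=\sum_{j\le r}\mu_j\|(\phi_j)_l\|^2$, and suppose that
\[
\eta:=\min_{1\le j\le r}(\mu_j-\mu_{j+1})(\lambda_{j+1}-\lambda_j)>0 .
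\]
Then every global minimizer $X$ of (\ref{model}) satisfies
\[
\min_s\frac1N\|X-X^s\|^2\le\frac{64\,\|L\|_2\,(\beta+2m)}{\eta}.
\]
\end{theorem}
\begin{proof}
We have $\|\bar X^s_l\|^2=\beta$ and $\|\bar Y_l\|^2\le2m$. By Prop.~\ref{pin}, some feasible point lies within squared distance $8(\beta+2m)$ of $X^s$. Apply (\ref{upper}) with $Z=\bar X^s$ and $\Gamma=\sum_j\lambda_jw_jw_j^\top$. The optimality of $X$ gives
\[
\cE(X)-\sum_j\mu_j\lambda_j\le8\|L\|_2(\beta+2m).
\]
Now write $\bar X=\sum_j\sqrt{\mu_j}\,x_jw_j^\top$ with orthonormal $x_j\perp1_N$. Let $E_j$ and $E_j^0$ project on the spans of $x_1,\dots,x_j$ and of $\phi_1,\dots,\phi_j$. Then $\cE(X)=\sum_j(\mu_j-\mu_{j+1})\tr(E_jL)$, so (\ref{lower}) yields
\[
\cE(X)-\sum_j\mu_j\lambda_j\ge\frac\eta2\sum_j\|E_j-E_j^0\|^2 .
\]
Choose $s_j$ with $s_jx_j^\top\phi_j\ge0$. Since $\mu_j\le N$ and $x_jx_j^\top=E_j-E_{j-1}$,
\[
\frac1N\|X-X^s\|^2\le\sum_j\|x_j-s_j\phi_j\|^2\le\sum_j\|x_jx_j^\top-\phi_j\phi_j^\top\|^2\le4\sum_j\|E_j-E_j^0\|^2 .
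\]
The three displays prove the claim.
\end{proof}

\subsection{Equally likely classes}

Let the $z_i$ be independent and uniform. Then
\[
\xi_N:=\sqrt{k/N}\,\big(c-(N/k)1_k\big)
\]
converges in law to a standard Gaussian vector $\xi$ in $H$. Let $\Xi(\xi)=J_k\diag(\xi)J_k$, regarded as an operator on $H$. On $H$ we have
\begin{equation}\label{Cexp}
C_0=\frac NkI+\sqrt{\frac Nk}\,\Xi(\xi_N)+O(1),\qquad C_u=\frac nkI+\sqrt{\frac Nk}\,\Xi(\xi_N)+O(1).
\end{equation}
Thus the frame $(w_j)$ in (\ref{free}) is decided by sampling noise, whose law is invariant under the $k!$ renamings of the classes. The labels have only $2^{k-1}$ sign choices with which to undo a renaming. The next theorem makes this count precise.

\begin{theorem}\label{cap}
Let the $z_i$ be independent and uniform. Let the graph be random, with any dependence on the $z_i$, and assume the following.
\begin{itemize}
\item[(a)] $m\|L\|_2\big/\big(\sqrt N\min_{1\le j\le r}(\lambda_{j+1}-\lambda_j)\big)\to0$ in probability.
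\item[(b)] For suitable signs of the $\phi_j$, the empirical law of $\big(z_i,\sqrt N(\phi_1(i),\dots,\phi_r(i))\big)$ converges weakly, in probability, to a fixed law of a pair $(z,\psi)$ with $\psi\ne0$ almost surely.
\end{itemize}
Then global minimizers $X$ of (\ref{model}) satisfy, for all $\alpha>1-1/k$ and $j=1,\dots,k$,
\[
\limsup_{N\to\infty}\PP(\acc(X)\ge\alpha)\le\frac{2^{k-1}}{k!},\qquad
\limsup_{N\to\infty}\PP\Big(\acc(X)\ge\frac jk\Big)\le\frac{2^{k-1}}{j!}.
\]
\end{theorem}
\begin{proof}
By Prop.~\ref{ties}, $\Xi(\xi)$ has simple spectrum almost surely. Hence (\ref{Cexp}) gives $1/(\mu_j-\mu_{j+1})=O(N^{-1/2})$. The mean of $\beta$ over the labeled set is at most $\ell\tr(C_0)/\min_ac_a$, so $\beta=O(m)$. Theorem~\ref{signs} and (a) now give $\min_s\|X-X^s\|^2=o(N)$.

By Skorokhod's representation theorem, we may assume that this estimate, the convergence in (b), and $\xi_N\to\xi$ all hold almost surely. Let the columns of $R(\xi)$ be unit eigenvectors of $\Xi(\xi)$, in decreasing order of eigenvalue. By (\ref{free}) and (\ref{Cexp}), each limit point of the empirical law of ($z_i$, row $i$ of $X$) is the law of
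\[
\big(z,\ k^{-1}1_k+k^{-1/2}R(\xi)\diag(s)\psi\big)
\]
for some $s$. For almost every $\xi$, this vector almost surely has no equal entries, by Prop.~\ref{ties} and Fubini's theorem. For fixed $\xi$, let $M^s_{ab}$ be the probability that its largest entry is the $b$-th, given $z=a$. Then
\[
\limsup_{N\to\infty}\acc(X)\le\max_s\frac1k\sum_aM^s_{aa}.
\]
Permuting the entries of $\xi$ preserves its law and permutes the rows of $R(\xi)$, up to column signs. The right-hand side therefore has the same law as $\max_sk^{-1}\sum_aM^s_{a\tau(a)}$, where $\tau$ is an independent uniform permutation. By a union bound over $s$, it remains to show that for a fixed row-stochastic $M$, the sum $\Sigma_\tau=\sum_aM_{a\tau(a)}$ satisfies
\[
\PP(\Sigma_\tau>k-1)\le1/k!,\qquad \PP(\Sigma_\tau\ge j)\le1/j! .
\]

Distinct permutations differ in at least two places, so $\Sigma_\tau+\Sigma_{\tau'}\le2k-2$. This proves the first bound. For the second, given $\tau$, let $S$ be a sum of independent Bernoulli variables with means $M_{a\tau(a)}$. Since $\binom Sj\ge S-j+1$, we have $\mathbb E[\binom Sj\mid\tau]\ge1$ whenever $\Sigma_\tau\ge j$. On the other hand,
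\[
\mathbb E\binom Sj=\sum_{|I|=j}\mathbb E\prod_{a\in I}M_{a\tau(a)}\le\binom kj\frac{(k-j)!}{k!}=\frac1{j!}.
\]
Markov's inequality finishes the proof.
\end{proof}

For five classes, the first bound is $2/15$. For large $k$, the second bound shows that the accuracy is $O(1/\log k)$ with probability close to one.

\begin{cor}[Geometric graphs]\label{geometric}
Let $\Omega\subset\R^d$, $d\ge3$, be a bounded connected open set with Lipschitz boundary. Let $p$ be a real-analytic density on $\Omega$, bounded above and below by positive constants. Suppose that the first $r$ positive Neumann eigenvalues of $-p^{-1}\operatorname{div}(p^2\nabla\,\cdot\,)$ are simple. Draw i.i.d.\ pairs $(x_i,z_i)$, where $x_i$ has density $p$ and $z_i$ is uniform. Join two vertices when $\|x_i-x_j\|\le\varepsilon$, where $(\log N/N)^{1/d}\ll\varepsilon\ll1$. Then the bounds of Theorem~\ref{cap} hold whenever $m=o(\varepsilon^2\sqrt N)$. For $d\ge4$, this includes every fixed number of labels.
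\end{cor}
\begin{proof}
We use \cite[Theorem 1.2]{GS}, which gives the following almost surely. Each ratio $\lambda_j/(N\varepsilon^{d+2})$ converges to a fixed positive multiple of the $j$-th positive Neumann eigenvalue. If that eigenvalue is simple, with normalized eigenfunction $\psi_j$, then for suitable signs the empirical law of $(x_i,\sqrt N\phi_j(i))$ converges to the law of $(x_1,\psi_j(x_1))$.

By Chernoff's bound, the largest degree, and hence $\|L\|_2$, is $O(N\varepsilon^d)$. This gives (a). Since $\psi_j$ is continuous in $\Omega$, we have $N^{-1}\sum_i\min\{1,|\sqrt N\phi_j(i)-\psi_j(x_i)|\}\to0$. The law of large numbers then gives the convergence in (b). Finally, $\psi_1$ is real-analytic by elliptic regularity, so its zero set has measure zero.
\end{proof}

\section{Stochastic block models}\label{sec3}

Let the $z_i$ be independent with a fixed law $\pi$, where all $\pi_a>0$. Given the classes, join the pairs $i\ne j$ independently with probability $\rho P_{z_iz_j}$. Here $P$ is a fixed symmetric matrix with entries in $(0,1]$. We assume that $\rho\le1$ and that $N\rho$ is at least a fixed positive power of $N$. Put
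\[
\theta=P\pi,\qquad \Pi=\diag(\pi),\qquad K=\Pi^{1/2}P\Pi^{1/2},\qquad L_0=\diag(\theta)-K .
\]
The kernel of $L_0$ is spanned by $\sqrt\pi$. Let $0<\nu_1\le\dots\le\nu_r$ be its other eigenvalues.

\begin{definition}
The block model is separated if $\nu_r<\theta_{\min}:=\min_a\theta_a$.
\end{definition}

This is the usual requirement that the informative eigenvalues of an unnormalized Laplacian lie below the degrees \cite{LBB}. It implies $K\succ0$. All block models below are separated.

\subsection{Qualified critical points}

Multiplying (\ref{expand}) by $k/(nN\rho)$ gives (\ref{stiefel}) with
\begin{equation}\label{ABC}
A=\frac{J_nL_{uu}J_n}{N\rho},\qquad B=\frac{k}{nN\rho}B_0C_u^{1/2},\qquad C=\frac knC_u .
\end{equation}
The entries of $W_{ul}Y_l$ are binomial with means at most $m\rho$. Their maximum is $O(m\rho+\log N)$, and the sum of their squares is $O(N(m^2\rho^2+m\rho))$. Consequently,
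\begin{equation}\label{Bsmall}
\|B_0\|_{\max}=o(N\rho),\qquad \|B\|_{\max}=o(N^{-1/2}),\qquad
\|B\|^2=O\Big(\frac{m^2}{N^2}+\frac m{N^2\rho}\Big)=o\Big(\frac mN\Big).
\end{equation}

Call a vector or matrix \emph{class-constant} if its columns lie in the range of $Y_u$. Call it \emph{flat} if it differs from a class-constant one by $o(N^{-1/2})$ in the norm $\|\cdot\|_{\max}$. Since each class has size of order $N$, a flat matrix of Frobenius norm $o(1)$ has all entries $o(N^{-1/2})$.

\begin{prop}\label{flat}
The following statements hold.
\begin{itemize}
\item[(i)] We have $d_j=\nu_j+o(1)$ for $j\le r$, $d_{r+1}\ge\theta_{\min}-o(1)$, and $\|A\|_2=O(1)$. The angle between the ground space and the range of $J_nY_u$ is $o(1)$. The same is true of $L/(N\rho)$ on $1_N^\perp$, with $J_NY$ in place of $J_nY_u$.
\item[(ii)] The matrix $V_g$ is flat.
\item[(iii)] Keep $A$ as in (\ref{ABC}). Let $B,C$ be any data with $\|C\|_2+\|C^{-1}\|_2=O(1)$ and $\|B\|_{\max}=o(N^{-1/2})$. Then each qualified critical point $U$ is flat, and $\|(I-V_gV_g^\top)U\|=O(\|B\|)$.
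\end{itemize}
\end{prop}
\begin{proof}
Let $\Theta_u$ be the diagonal matrix with entries $\theta_{z_i}$, for $i$ unlabeled. Define $\cN$ by
\[
L_{uu}/(N\rho)=\Theta_u-N^{-1}Y_uPY_u^\top-\cN .
\]
Put $\epsilon_N=(\log N/(N\rho))^{1/2}$. The scalar and matrix Bernstein inequalities \cite{Tro} give
\begin{equation}\label{noise}
\|\cN\|_2=O(\epsilon_N),\qquad\|\cN Y_u\|_{\max}=O(\epsilon_N),\qquad\max_i\sum_j|\cN_{ij}|=O(1).
\end{equation}
The matrix $\Theta_u-N^{-1}Y_uPY_u^\top$ preserves the range of $Y_u$, which contains $1_n$. It acts there as $L_0+o(1)$ in the orthonormal basis $Y_u\diag(c_u)^{-1/2}$. On the orthogonal complement it is at least $\theta_{\min}I$. The theorems of Weyl and Davis--Kahan give (i). The statement for $L$ is the case of an empty labeled set.

For (ii) and (iii) we use a Neumann series, as in \cite{EBW}. Suppose that
\begin{equation}\label{resolvent}
(A-\gamma I)x=b,\qquad x\perp1_n,\qquad\|x\|=O(1),\qquad\gamma\le d_r,\qquad\|b\|_{\max}=o(N^{-1/2}).
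\end{equation}
By (i), the diagonal matrix $F=(\Theta_u-\gamma I)^{-1}$ is bounded. With $M=F\cN$, the equation reads $x=\hat x+Mx+Fb$ for a class-constant $\hat x$. Thus $\|\hat x\|=O(1)$, and so $\|\hat x\|_{\max}=O(N^{-1/2})$. Iteration gives
\[
x-\hat x=\sum_{j<q}M^j(M\hat x+Fb)+M^q(x-\hat x).
\]
Fix $q$ with $\epsilon_N^q=o(N^{-1/2})$. By (\ref{noise}), every term has entries $o(N^{-1/2})$, so $x$ is flat. Taking $b=0$ proves (ii).

For (iii), choose a $C$-orthonormal basis $y_j$ of $H$ with $\Lambda y_j=\gamma_jCy_j$, so that $\gamma_j\le d_r$. The vectors $x_j=UCy_j$ satisfy $(A-\gamma_jI)x_j=By_j$, which is an instance of (\ref{resolvent}). Moreover, $\|(I-V_gV_g^\top)x_j\|\le\|By_j\|/(d_{r+1}-d_r)$. Both claims follow from $U=\sum_jx_jy_j^\top$.
\end{proof}

\subsection{The threshold for equally likely classes}

Let $\pi$ be uniform. We regard $L_0$ and $K_H=J_kKJ_k$ as positive definite operators on $H$. The next proposition reduces (\ref{stiefel}) to a problem on $\cO(H)$. The error in the objective is smaller than the effect of the labels, even when $\ell=1$.

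\begin{prop}\label{reduce}
There is an isometry $V$ from $H$ onto the ground space such that
\begin{equation}\label{data}
D:=V^\top AV=L_0+o(1),\quad V^\top B=\frac mN(K_H+o(1)),\quad C-I=\sqrt{\frac kN}\,(\Xi(\xi_N)+o(1)).
\end{equation}
For $Q\in\cO(H)$, we have $f(VQ)=\tr D+g(Q)$, where
\[
g(Q)=\tr\big(Q^\top DQ(C-I)\big)-2\langle Q,V^\top B\rangle .
\]
For each qualified critical point $U$ there is $Q\in\cO(H)$ such that
\begin{itemize}
\item[(a)] $f(U)=\tr D+g(Q)+o(m/N)$;
\item[(b)] $Q^\top DQ(C-I)-Q^\top V^\top B$ is symmetric up to $o(m/N)$;
\item[(c)] the point (\ref{coords}) satisfies $\|X_u-Y_u(Q+k^{-1}1_k1_k^\top)\|_{\max}=o(1)$.
\end{itemize}
Statement (c) also holds for every point $U=VQ$.
\end{prop}
\begin{proof}
By Prop.~\ref{flat}(i), we can choose $V$ with $\|V-\sqrt{k/n}\,Y_uJ_k\|=o(1)$, and then $D=L_0+o(1)$. By Prop.~\ref{flat}(ii),
\begin{equation}\label{Ventry}
\|V-\sqrt{k/n}\,Y_uJ_k\|_{\max}=o(N^{-1/2}).
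\end{equation}
The edge counts satisfy $Y_u^\top W_{ul}Y_l=(n\ell\rho/k)(P+o(1))$. Since $W_{ul}$ is nonnegative, (\ref{Ventry}) gives
\[
V^\top W_{ul}Y_l=\sqrt{n/k}\,\ell\rho\,(J_kP+o(1)).
\]
Now $V^\top J_n=V^\top$, $C_u^{1/2}=\sqrt{n/k}\,(J_k+o(1))$ and $\ell P=mK$. This proves the formula for $V^\top B$. The formula for $C$ is (\ref{Cexp}).

Let $U$ be qualified, and write $U=VZ+U_\perp$ with $V^\top U_\perp=0$. Prop.~\ref{flat}(iii) gives $\|U_\perp\|=O(\|B\|)$. Since $Z^\top Z=I-U_\perp^\top U_\perp$, the matrix $Q=\cP(Z)$ satisfies $Z=Q+O(\|B\|^2)$. As $A$ preserves the ground space,
\[
U^\top AU=Q^\top DQ+O(\|B\|^2),\qquad U^\top B=Q^\top V^\top B+O(\|B\|^2).
\]
With (\ref{Bsmall}) this gives (a). It also gives (b), because $\Lambda=U^\top AUC-U^\top B$ and $Q^\top DQ$ are symmetric. Finally, $U-VQ$ is flat and has norm $o(1)$, so its entries are $o(N^{-1/2})$. Then (c) follows from (\ref{coords}) and (\ref{Ventry}).
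\end{proof}

Suppose that $m/\sqrt N\to t<\infty$. As before, we may assume that $\xi_N\to\xi$ and that the error estimates hold almost surely. By (\ref{data}), $\sqrt{N/k}\,g$ converges uniformly on $\cO(H)$ to
\begin{equation}\label{limit}
G_{\xi,t}(Q)=\tr\big(Q^\top L_0Q\,\Xi(\xi)\big)-\frac{2t}{\sqrt k}\tr(K_HQ).
\end{equation}
By (a), each limit point of the matrices $Q$ attached to global minimizers is a minimizer of $G_{\xi,t}$. By (c), class $a$ is eventually lost along the corresponding subsequence if the limit has $Q_{ab}>Q_{aa}$ for some $b$.

\begin{theorem}[Label threshold]\label{threshold}
Consider a separated block model with uniform $\pi$.
\begin{itemize}
\item[(i)] For every $\ell\ge1$, the initial point $U_1$ has accuracy $1$ with probability tending to one.
\item[(ii)] If $m/\sqrt N\to\infty$, then with probability tending to one every global minimizer has accuracy $1$.
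\item[(iii)] If $m=O(\sqrt N)$ and $\nu_1,\dots,\nu_r$ are distinct, then with probability bounded away from zero as $N\to\infty$, every global minimizer loses a class.
\end{itemize}
\end{theorem}
\begin{proof}
We have $U_1=V\cP(V^\top B)$, and $\cP(V^\top B)=I+o(1)$ since $K_H\succ0$. Thus (i) follows from Prop.~\ref{reduce}(c). In case (ii), $(N/m)g$ converges uniformly to $-2\tr(K_HQ)$, whose only minimizer is $I$. Now use Prop.~\ref{reduce}(a) and (c).

For (iii), we may assume that $m/\sqrt N\to t<\infty$. Let $q_1,\dots,q_r\in H$ be unit eigenvectors of $L_0$ for $\nu_1,\dots,\nu_r$. There are indices $j$ and $a\ne b$ with
\begin{equation}\label{samesign}
q_j(a)\,q_j(b)>0 .
\end{equation}
Otherwise every $q_j$ would have exactly two nonzero entries, opposite to each other. Orthogonality would make these supports disjoint, which is impossible since $2r>k$.

Choose $\xi^0\in H$ whose only equal entries are $\xi^0_a=\xi^0_b$, with exactly $j-1$ entries above this value. Then $\xi^0_a$ is an eigenvalue of $\Xi(\xi^0)$, with eigenvector $e_a-e_b$. As in Prop.~\ref{ties}, there is one further eigenvalue in each of the $k-2$ gaps between distinct entries. Thus the spectrum is simple, and $\xi^0_a$ is the $j$-th largest eigenvalue.

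A minimizer $Q$ of $G_{\xi^0,0}$ pairs the eigenvalues of $\Xi(\xi^0)$ and $L_0$ in opposite order, so $Q(e_a-e_b)=\pm\sqrt2\,q_j$. By (\ref{samesign}), the numbers $Q_{aa}-Q_{ab}$ and $Q_{ba}-Q_{bb}$ have the same strict sign. Hence all minimizers lie in the open set
\[
\{Q: Q_{ab}>Q_{aa}\ \text{ or }\ Q_{ba}>Q_{bb}\}.
\]
By compactness, the same holds for $G_{\omega\xi,t}=\omega G_{\xi,t/\omega}$ whenever $\xi$ is near $\xi^0$ and $\omega$ is large. These vectors $\omega\xi$ form a set of positive Gaussian measure.
\end{proof}

\subsection{Three classes}

For $k=3$ and equal expected degrees, the limit problem can be solved explicitly.

\begin{theorem}\label{three}
Let $k=3$ and let $\pi$ be uniform. Suppose that $P$ has equal row sums and that $K_H$ has eigenvalues $\kappa_1>\kappa_2>0$. Let $m/\sqrt N\to t\in[0,\infty)$, and put
\[
h=\sqrt2\,t\,\frac{\kappa_1+\kappa_2}{\kappa_1-\kappa_2},\qquad p(h)=\PP\big(\zeta_1>h+|\zeta_2|/\sqrt3\big),
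\]
where $\zeta_1,\zeta_2$ are independent standard Gaussians. Then global minimizers $X$ of (\ref{model}) satisfy
\[
\PP(\acc(X)=0)\to p(h),\qquad\PP(\acc(X)=1)\to1-p(h).
\]
In particular, if $m=o(\sqrt N)$, the two limits are $1/3$ and $2/3$.
\end{theorem}
\begin{proof}
Here $L_0=\theta_{\min}I-K_H$ on $H$, so the model is separated. We write operators on $H$ in the eigenbasis $q_1,q_2$ of $K_H$. For $\xi\in H$, a direct computation gives $\tr\Xi(\xi)=0$ and $\|\Xi(\xi)\|^2=\|\xi\|^2/3$. Therefore
\[
\Xi(\xi)=\frac1{\sqrt6}\begin{pmatrix}\zeta_1&\zeta_2\\ \zeta_2&-\zeta_1\end{pmatrix},
\]
where $\xi\mapsto\zeta$ is a linear isometry. Thus $\zeta$ is standard Gaussian, and we may assume $\zeta_2\ne0$. Let $Q$ have rows $(\cos\vartheta,\sin\vartheta)$ and $\pm(-\sin\vartheta,\cos\vartheta)$. Then
\begin{equation}\label{angle}
-\frac{\sqrt6}{\kappa_1-\kappa_2}\,G_{\xi,t}(Q)=\zeta_1\cos2\vartheta+\zeta_2\sin2\vartheta+2h\,\frac{\kappa_1\pm\kappa_2}{\kappa_1+\kappa_2}\cos\vartheta .
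\end{equation}

We first determine the signs, by an argument that also covers $t=0$. Let $Q_N$ be attached to a global minimizer, and let $v$ be a unit eigenvector of $D$. Replacing $Q_N$ by $(I-2vv^\top)Q_N$ leaves the first term of $g$ exactly unchanged. By Prop.~\ref{reduce}(a),
\[
4v^\top(V^\top B)Q_N^\top v=g\big((I-2vv^\top)Q_N\big)-g(Q_N)\ge-o(m/N).
\]
Divide by $m/N$ and let $v\to q_j$. By (\ref{data}), each limit point $Q$ has $\kappa_j\,q_j^\top Qq_j\ge0$ for $j=1,2$. So either $Q$ is a rotation with $\cos\vartheta>0$, or $\cos\vartheta=0$.

Put $x=\cos^2\vartheta$. In both cases, the value of (\ref{angle}) for the better sign of $\vartheta$ is
\[
\varphi(x)=\zeta_1(2x-1)+2|\zeta_2|\sqrt{x(1-x)}+2h\sqrt x .
\]
This function is strictly concave, and its maximizer $x_*$ lies in $(0,1)$. Hence $Q$ is a rotation with $\cos\vartheta=\sqrt{x_*}$. Since
\[
\varphi'(1/4)=2\big(\zeta_1+|\zeta_2|/\sqrt3+h\big),
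\]
we have $|\vartheta|>60^\circ$ with probability $p(h)$, and $|\vartheta|<60^\circ$ with probability $1-p(h)$.

The vectors $J_3e_a$ are the vertices of an equilateral triangle in $H$. The largest-entry rule assigns to class $a$ the sector of half-angle $60^\circ$ around $J_3e_a$. By Prop.~\ref{reduce}(c), the centered rows of $X_u$ in class $a$ converge uniformly to the rotated vertex $Q^\top J_3e_a$. So eventually all unlabeled vertices are correct if $|\vartheta|<60^\circ$, and all are wrong if $|\vartheta|>60^\circ$. Finally, $p(0)$ is the Gaussian measure of a wedge of angle $120^\circ$.
\end{proof}

For $m=o(\sqrt N)$, these models satisfy the hypotheses of Theorem~\ref{cap}, by Prop.~\ref{flat}(i). The bound $2^2/3!=2/3$ is therefore attained.

The failure is not confined to exact global minimizers. SSM decreases the objective from $U_1$ and aims at a qualified critical point. The next result covers every such output.

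\begin{cor}\label{descent}
In Theorem~\ref{three}, let $m=o(\sqrt N)$. With probability tending to $1/3$, the initial point $U_1$ has accuracy $1$, while every qualified critical point $U$ with $f(U)\le f(U_1)$ loses at least two of the three classes.
\end{cor}
\begin{proof}
Let $Q$ be a limit point of the matrices attached to such points $U$. By Prop.~\ref{reduce}(b), $Q^\top L_0Q$ commutes with $\Xi(\xi)$. So $Q\,\Xi(\xi)Q^\top$ is diagonal in the basis $q_1,q_2$, and
\[
\zeta_1\cos2\vartheta+\zeta_2\sin2\vartheta=\pm\|\zeta\| .
\]
Prop.~\ref{reduce}(a) gives $G_{\xi,0}(Q)\le G_{\xi,0}(I)$. Hence the left-hand side is at least $\zeta_1>-\|\zeta\|$, and it follows that $(\cos2\vartheta,\sin2\vartheta)=\zeta/\|\zeta\|$.

On the event $\zeta_1<-|\zeta_2|/\sqrt3$, which has probability $1/3$, we get $|\cos\vartheta|<1/2$. If $Q$ is a rotation, all three classes are lost. If $Q$ is a reflection, it turns the three vertices through angles that are $120^\circ$ apart. Outside a null set of $\zeta$, two of them then leave their closed sectors. On the complementary event, the global minimizer has accuracy $1$. The claim on $U_1$ is Theorem~\ref{threshold}(i).
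\end{proof}

\begin{ex}
Take $\rho=1$ and
\[
P=\begin{pmatrix}0.7&0.2&0.1\\0.2&0.7&0.1\\0.1&0.1&0.8\end{pmatrix}.
\]
Then $\kappa_1=0.7/3$, $\kappa_2=0.5/3$ and $h=6\sqrt2\,t$. For any fixed number of labels, adding unlabeled vertices drives the probability of zero accuracy to $1/3$.
\end{ex}

\subsection{Unequal class probabilities}

When $\pi$ is not uniform, $C$ stays away from the multiples of the identity, and $o(N)$ labels cannot compete with it.

\begin{theorem}\label{unequal}
For every $k\ge3$ and every nonuniform $\pi$, there is a nonempty open set of matrices $P$ for which the block model is separated and the following holds. Whenever $m=o(N)$, with probability tending to one every global minimizer of (\ref{model}) loses a class.
\end{theorem}
\begin{proof}
Put $C_\pi=\Pi-\pi\pi^\top$, so that $C=kC_\pi+o(1)$. By Prop.~\ref{flat}(iii), a global minimizer has the form $U=Y_u\diag(c_u)^{-1/2}Q_N$, up to entries $o(N^{-1/2})$. Each limit point $Q$ of $Q_N$ is an isometry from $H$ onto $(\sqrt\pi)^\perp$. Conversely, each such isometry arises from feasible class-constant points. Since $\|B\|=o(1)$, the limit $Q$ minimizes $\tr(Q^\top L_0QC_\pi)$. By (\ref{coords}), the rows of $X_u$ in class $a$ converge uniformly to row $a$ of
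\[
T=1_k\pi^\top+\Pi^{-1/2}QC_\pi^{1/2}.
\]
It suffices to find one separated $P$ for which every minimizer $Q$ gives $T_{ab}>T_{aa}$ for some $a,b$. By compactness, this property persists for nearby $P$.

Given a unit vector $v\perp\sqrt\pi$ and a small $\epsilon>0$, set
\[
L_0=\epsilon\big(I-\sqrt\pi\sqrt\pi^\top-\epsilon vv^\top\big),\qquad P=\Pi^{-1/2}(I-L_0)\Pi^{-1/2}.
\]
Then $P$ has positive entries, $P\pi=1_k$ and $\nu_r=\epsilon<1$. After scaling $P$ to have entries at most $1$, we have a separated model. An isometry $Q$ is optimal exactly when $w=Q^\top v$ is an eigenvector of $C_\pi$ for its largest eigenvalue $\mu$. Order the classes so that $\pi_1\ge\dots\ge\pi_k$. By interlacing, $\mu\ge\pi_2$. There are two cases.

\begin{itemize}
\item Suppose $\pi_2>\pi_k$. Let $v$ be the normalized projection of $e_k$ on $(\sqrt\pi)^\perp$. Then row $k$ of $T$ is $(\pi+\omega w)^\top$ for some $\omega>0$, and its sum is $1$. If $w_k\le0$, then $T_{kk}\le\pi_k<1/k$, so another entry of this row is larger. Now let $w_k>0$. The eigenvalue equation reads
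\[
(\mu-\pi_a)w_a=\chi\pi_a,\qquad\chi=-\pi^\top w .
\]
Taking $a=k$ gives $\chi>0$. Taking $a=2$ then gives $\mu>\pi_2$ and $w_2>w_k$. Hence $T_{k2}>T_{kk}$.

\item Suppose $\pi_1>\pi_2=\dots=\pi_k$. Then $\mu=k\pi_1\pi_2>\pi_2$, with unit eigenvector $w^+=\sqrt{k/r}\,J_ke_1$, and $C_\pi=\pi_2I$ on $\{y\in H:y_1=0\}$. Take $v=(e_2-e_3)/\sqrt2$. Since $Qw^+=\pm v$, there is $a\in\{2,3\}$ with
\[
Q^\top e_a=w^+/\sqrt2+y,\qquad y\in H,\quad y_1=0,\quad\|y\|^2\le1/2 .
\]
Therefore
\[
T_{a1}-T_{aa}=\pi_1-\pi_2+\sqrt{\frac{\mu k}{2\pi_2r}}-y_a>0.\qedhere
\]
\end{itemize}
\end{proof}

\section{A reweighted model}\label{sec4}

\subsection{Recovery from one label per class}

Keep the feasible set of (\ref{model}), and replace $\cE$ by
\begin{equation}\label{weighted}
\cE'(X)=\langle X,LX\diag(c)^{-1}\rangle .
\end{equation}
On indicator matrices, this is the classical ratio cut \cite{CSZ}. Put $S=\diag(c)^{1/2}$. In the coordinates (\ref{coords}), $\cE'/(N\rho)$ is, up to a constant, the objective (\ref{stiefel}) with the same $A$ as in (\ref{ABC}) and with
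\begin{equation}\label{newBC}
B=(N\rho)^{-1}B_0S^{-2}C_u^{1/2},\qquad C=C_u^{1/2}S^{-2}C_u^{1/2}.
\end{equation}
So any solver for (\ref{stiefel}) applies without change.

\begin{theorem}\label{ratio}
Consider any separated block model, with any $\pi$ and any $\ell\ge1$. Every global minimizer $X$ of (\ref{weighted}) satisfies $\|X-Y\|_{\max}=o(1)$. In particular, its accuracy is $1$ with probability tending to one.
\end{theorem}
\begin{proof}
Let $E$ project on the span of $1_N,\phi_1,\dots,\phi_r$, and put $X^0=\cP(EYS^{-1})S$. By Prop.~\ref{flat}(i), $\|X^0-Y\|^2=o(N)$. The contraction $EYS^{-1}$ maps the unit vector $\sqrt{c/N}$ to the unit vector $1_N/\sqrt N$. Its polar factor does the same, and so $X^0\in\cX$.

The matrix $X^0$ does not depend on the labeled set. Markov's inequality therefore gives
\begin{equation}\label{typical}
\|X^0_l-Y_l\|^2=o(m).
\end{equation}
By Prop.~\ref{pin}, some feasible $X'$ has $\|X'-X^0\|^2=o(m)$. The columns of $Z=X^0S^{-1}$ form an orthonormal basis of the range of $E$. Applying (\ref{lower}) to $X$ and (\ref{upper}) to $X'$, we get
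\[
(\lambda_{r+1}-\lambda_r)\|(I-E)XS^{-1}\|^2\le\cE'(X)-\sum_{j\le r}\lambda_j\le\|L\|_2\|(X'-X^0)S^{-1}\|^2 .
\]
Both $\lambda_{r+1}-\lambda_r$ and $\|L\|_2$ have order $N\rho$, and all $c_a$ have order $N$. Hence $\|(I-E)X\|^2=o(m)$.

Write $EX=X^0T$, where $T=S^{-2}(X^0)^\top X$ is bounded. Restricting $X-X^0T$ to the labeled rows and using (\ref{typical}), we find
\[
\ell\,\|I-T\|^2=\|Y_l-Y_lT\|^2=o(m).
\]
Thus $T=I+o(1)$ and $\|X-Y\|^2=o(N)$. Finally, by (\ref{Bsmall}), the data (\ref{newBC}) satisfy the hypotheses of Prop.~\ref{flat}(iii). So $(X_u-Y_u)/\sqrt N$ is flat. It has norm $o(1)$, and the claim follows.
\end{proof}

\subsection{Scope and outlook}

Data sets such as Fashion-MNIST and CIFAR-10 have exactly equal class sizes by construction. With equally many labels per class, $C$ is then a multiple of the identity, so experiments on them cannot show the effect studied here. The effect is also absent for $k=2$, where $C$ is a scalar.

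Three questions remain open. Theorem~\ref{threshold}(iii) assumes that the $\nu_j$ are distinct. In the fully symmetric planted partition they coincide, the first term of (\ref{limit}) is constant, and we have not determined the threshold. We have not shown that the scale $\varepsilon^2\sqrt N$ in Corollary~\ref{geometric} is sharp. Lastly, the entrywise estimate in Prop.~\ref{flat} uses polynomially growing degrees, and logarithmic degrees would need a different argument.

\appendix
\section{Auxiliary propositions}

\subsection{Global minimizers are qualified}

The following is Theorem 1 of \cite{CCH}. For completeness we give a short proof, based on the Householder argument in section 3.4 of that paper.

\begin{prop}\label{qualified}
Every global minimizer $U$ of (\ref{stiefel}) is a qualified critical point.
\end{prop}
\begin{proof}
Stationarity gives $AUC-B=U\Lambda$ with $\Lambda$ symmetric. Whenever $U+\Delta$ is an isometry,
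\[
0\le f(U+\Delta)-f(U)=\langle\Delta,A\Delta C-\Delta\Lambda\rangle .
\]
Fix $x\ne0$. The condition $U^\top v\in\R x$ consists of $r-1$ linear equations, so it holds for some unit vector $v$ in the ground space. If $U^\top v\ne0$, take $\Delta=-2vv^\top U$, which is a nonzero multiple of $vx^\top$. If $U^\top v=0$, then $vx^\top$ is a tangent vector at $U$, and hence a limit of multiples of admissible $\Delta$. In both cases,
\[
x^\top\Lambda x\le(v^\top Av)\,x^\top Cx\le d_r\,x^\top Cx.\qedhere
\]
\end{proof}

\subsection{Eigenvectors of the size fluctuation}

\begin{prop}\label{ties}
If $\xi$ has distinct entries, then $\Xi(\xi)$ has simple spectrum on $H$. Let the columns of $R(\xi)$ be its unit eigenvectors, and fix $v\in\R^r\setminus\{0\}$. For almost every $\xi\in H$, each of the vectors $R(\xi)\diag(s)v$, $s\in\{\pm1\}^r$, has distinct entries.
\end{prop}
\begin{proof}
Adding a multiple of $1_k$ to $\xi$ does not change the eigenvectors, so we may let $\xi$ range over $\R^k$. The equation $\sum_a(\xi_a-x)^{-1}=0$ has one root between each pair of consecutive entries of $\xi$. Each of these $r$ roots $x_j$ is an eigenvalue, with eigenvector $((\xi_a-x_j)^{-1})_a\in H$. This proves the first claim.

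By symmetry, it is enough to compare entries $1$ and $2$. Put $\delta_j=R_{1j}-R_{2j}$, so that
\[
\delta_j^2=\frac{(\xi_1-\xi_2)^2}{(\xi_1-x_j)^2(\xi_2-x_j)^2\sum_a(\xi_a-x_j)^{-2}} .
\]
Consider the product
\[
F(\xi)=\prod_{s,\tau}\ \sum_{j=1}^rs_jv_{\tau(j)}\delta_j
\]
over all sign vectors $s$ and all permutations $\tau$ of $\{1,\dots,r\}$. It is a symmetric polynomial in $\delta_1^2,\dots,\delta_r^2$. The $x_j$ are the roots of the derivative of $\prod_a(x-\xi_a)$, so $F$ is a rational function of $\xi$. It remains to show that $F$ is not identically zero.

Take $\xi_1=0$ and $\xi_a=\omega^{a-2}$ for $a\ge2$, and let $\omega\to\infty$. The root in $(\xi_a,\xi_{a+1})$ is asymptotic to $\frac a{a+1}\xi_{a+1}$. The corresponding $|\delta_j|$ has exact order $\omega^{1-a}$. These orders are distinct for $a=1,\dots,r$, and $v\ne0$. So no factor of $F$ vanishes for large $\omega$.
\end{proof}

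\end{document}
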